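# Chains of command and group cooperation: Sharp limits on what a hierarchy can do against a rare defector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Chang, and Chiang (2020) study a public goods game in which status cooperators contribute with probability equal to the global reaching centrality of their group's network. They apply this measure only to networks of two levels. We ask which of all directed networks best protects cooperation against a rare defector. We assume that groups mix at random, that positions are assigned regardless of type, and that a defector's outgoing ties lapse without being replaced. In the two-level game, cooperation in groups of size $n$ can resist a rare defector only if the cost-to-benefit ratio is below $2/n$. We prove that the best threshold is $5/18+O(1/n)$ over acyclic networks and $5/12+O(1/n)$ over all networks. The first value is attained, up to the error term, by one leader above two equal chains of command. The second is attained by adding upward ties within each chain. Under these assumptions, hierarchy can stabilize cooperation at a fixed cost-to-benefit ratio in arbitrarily large groups, and cycles improve on every acyclic arrangement by a factor approaching $3/2$.

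## 1 INTRODUCTION

Status differences may help groups overcome free riding. Mark (2018) gave this idea an evolutionary form, with cooperators who first select a leader and contribute only if one emerges. Lee, Chang, and Chiang (2020) allowed several leaders. In their game, the probability of contributing is the group's hierarchicalness, measured by the global reaching centrality (GRC) of Mones, Vicsek, and Vicsek (2012).

In both accounts, the range of cost-to-benefit ratios that supports cooperation shrinks as groups grow. Both also confine the group to two levels, and Lee et al. name linear and cyclic structures as subjects for later study. Their measure is defined for every directed network, so a sharper question is available. *How much can any hierarchy do for cooperation, and which hierarchy does the most?*

One might expect the answer to be the star, in which one leader commands everyone directly, because the star has the largest GRC. What deters a defector, however, is the amount by which its presence *lowers* the GRC. In a star only one position matters, and a defector seldom occupies it.

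We answer the question for a rare defector under random mixing. A network is drawn from an arbitrary distribution, members take its positions at random, and a defector commands nobody. For large groups, the largest sustainable cost-to-benefit ratio is $5/18$ if the networks are acyclic and $5/12$ if they are unrestricted. Both values are approached by a leader with just two direct subordinates. The upper bounds hold for every network, including those in which no member reaches all the others.

## 2 HIERARCHY AND THE PIVOTAL MEMBER: EARLIER ACCOUNTS

### 2.1 Cooperation in large groups

The difficulty of cooperating in large groups is a classic theme (Olson, 1965). So is the remedy of making individuals pivotal (Palfrey and Rosenthal, 1984), whose limits under noise were studied by Al-Najjar and Smorodinsky (2000). Our constructions use this familiar principle. The new issue is how pivotal members can be when contributions follow the GRC and only the network may be chosen.

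Hierarchy has been linked to cooperation at scale through other mechanisms, including nested clusters (Glance and Huberman, 1993) and trust based on seniority (Athey, Calvano, and Jha, 2026). A recent essay argues that Mark's result depends on assumptions that favor cooperation ("Can status evolve to organize cooperation?", 2026). We keep the two behavioral types of the original game and vary the structure of the group.

### 2.2 The model of Lee et al. (2020) and the present extension

In the game of Lee et al., each cooperator becomes a leader with probability $1/n$, and defectors never lead. Every leader has an edge to every follower. With $x\ge1$ leaders, cooperators contribute with probability $H_n(x)=((n-x)/(n-1))^2$, the GRC of this network. With no leader they do not contribute. We retain the payoffs, the use of the GRC, and the rule that defectors have no outgoing edges, while admitting all networks.

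The closest work on the network side concerns different quantities. Mones (2013) estimated the GRC of regular trees and random networks. Sims and Gilles (2014) measured a node's power by the connections lost upon its removal, and Georgiadis et al. (2016) computed such losses from dominator trees. We borrow that use of dominator trees. The GRC is the difference between a maximum and a mean, however, so removing ties can move it in either direction. We know of no earlier sharp bound on its expected relative decrease.

## 3 THE MODEL

We first derive the stability threshold (Section 3.1) and bound it for shallow structures (Section 3.2). We then compute it for two deep structures (Section 3.3) and state that these are asymptotically the best possible (Section 3.4).

### 3.1 Hierarchy rules and the threshold $\rho$

Let $G$ be a directed graph on $n\ge3$ nodes. The *reach* $R(u)$ is the number of nodes reachable from $u$, including $u$. Let $M$ be the largest reach, and call $M-R(u)$ the *deficit* of $u$. Then

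$$GRC(G)=\frac{\Phi(G)}{(n-1)^2},\qquad \Phi(G)=\sum_u\big(M-R(u)\big).$$

A *hierarchy rule* is a probability distribution on such graphs. One iteration of the game runs as follows.

1. A group is drawn at random from an infinite population.
2. A graph is drawn from the rule, and members are assigned to its nodes uniformly at random.
3. The outgoing edges of defectors are deleted.
4. Each cooperator contributes with probability equal to the GRC of the remaining graph.

A contributor gives up an endowment $c$ and provides $b/n$ to every member.

Write $G_v$ for $G$ without the outgoing edges of $v$, and put

$$\bar\Phi(G)=\frac1n\sum_v\Phi(G_v),\qquad H=\frac{\mathbb E\,\Phi(G)}{(n-1)^2},\qquad \bar H=\frac{\mathbb E\,\bar\Phi(G)}{(n-1)^2}.$$

We assume $H>0$. As the fraction $f_c$ of cooperators tends to 1, the expected payoffs of cooperators and defectors tend to

$$W(C)=c+H(b-c),\qquad W(D)=c+\frac{n-1}{n}\bar H\,b .$$

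Rare defectors are therefore eliminated if $c/b<\rho$ and spread if $c/b>\rho$, where

$$\rho=\frac1n+\frac{n-1}{n}\,\kappa,\qquad \kappa=\frac{H-\bar H}{H}.\tag{1}$$

The first term is the lower boundary of the social dilemma. The second is what hierarchy adds.

Two conventions differ slightly from those of Lee et al. First, our $\rho$ corresponds to the endpoint at $f_c=1$ of their curve $W(C)=W(D)$, whereas their stability plots evaluate the defector's payoff at $f_c=(n-1)/n$. Second, their defectors also receive edges from the remaining leaders. Adding edges into $v$ changes each deficit in $G_v$ by at most one. It therefore changes $\rho$ by only $O(1/n)$ when $H$ is bounded away from zero.

### 3.2 Shallow hierarchies

**Proposition 1.** *In the two-level game of Lee et al. with random mixing, allow any signaling probability and any contribution probability $H_n(x)$ that vanishes at $0$ and is nonincreasing for $x\ge1$. If $H>0$, then $\rho\le(2n-1)/n^2$.*

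*Proof.* Equation (1) applies, with $H$ and $\bar H$ the mean contribution probabilities in groups with no defector and with one. Draw the signals of $n$ cooperators, and then turn a random member into a defector. The contribution probability falls only if that member was the sole leader. Hence $H-\bar H\le \Pr(x=1)H_n(1)/n\le H/n$. ∎

The star has $\kappa=1/n$ and gives exactly this value. Additional levels help little while paths remain short.

**Proposition 2.** *Suppose that in every graph of a rule, some node of largest reach gets to each node it reaches in at most $r$ steps. Then $\rho\le 1/n+r/(nH)$.*

*Proof.* Each other node is cut off from this leader by at most $r$ choices of $v$. The decreases in $M$ thus sum to at most $r(n-1)$. No reach increases, so $\Phi(G)-\Phi(G_v)$ is at most $n$ times the decrease in $M$. Hence $H-\bar H\le r/(n-1)$. ∎

In particular, $\rho\to0$ for transitive pecking orders and for balanced trees. To keep both $\rho$ and $H$ away from zero, a hierarchy needs chains of command whose length is proportional to $n$.

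### 3.3 Two chains of command

Let $n=2k+1$. In the *two-chain hierarchy*, a leader has an edge to the first node of each of two directed paths of $k$ nodes.

For $n=5$, the reaches are $5,2,2,1,1$, so $\Phi=14$. A defecting leader leaves $\Phi=3$, a defecting deputy leaves $11$, and a defector at the bottom leaves $14$. Thus $\bar\Phi=53/5$ and $\rho=69/175$, which already exceeds the star's $9/25$.

For general $k$ we have $\Phi=k(3k+1)$, and a defecting leader leaves $k^2-1$. Any other defector, with $j$ nodes below it, lowers $M$ by $j$. Those $j$ nodes and the $k$ nodes of the other chain keep their reach, so their deficits fall by $j$. The remaining deficits do not change. Therefore

$$\kappa=\frac{(2k^2+k+1)+2\sum_{j=0}^{k-1}j(k+j)}{(2k+1)\,k(3k+1)}=\frac{5k^3+4k+3}{3k(2k+1)(3k+1)}=\frac5{18}+O(1/n).\tag{2}$$

Now add *feedback*: give each member of a chain an edge to every earlier member of the same chain, but none to the leader. Every chain member then has reach $k$, so $\Phi=2k(k+1)$. A defecting leader leaves $k-1$. A defector with $j$ nodes below it again lowers $k+j$ deficits by $j$, while its own deficit rises by $k-1-j$. Therefore

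$$\kappa=\frac{5k^3-3k^2+7k+3}{6k(k+1)(2k+1)}=\frac5{12}+O(1/n).\tag{3}$$

For even $n$, adding an isolated node changes these values by $O(1/n)$. Table 1 evaluates the formulas.

**Table 1.** The threshold $\rho$.

| $n$ | Two-level ceiling | Two chains | Two chains with feedback |
|---|---|---|---|
| 5 | 0.360 | 0.394 | 0.400 |
| 11 | 0.174 | 0.314 | 0.361 |
| 51 | 0.039 | 0.283 | 0.396 |
| 501 | 0.004 | 0.278 | 0.414 |
| limit | 0 | 5/18 | 5/12 |

### 3.4 The best possible hierarchy

**Theorem.** *There is an absolute constant $K$ such that every directed graph $G$ on $n$ nodes satisfies*

$$\Phi(G)-\bar\Phi(G)\le\Big(\frac5{12}+\frac Kn\Big)\Phi(G).$$

*If $G$ is acyclic, $5/12$ may be replaced by $5/18$. Consequently, in the game of Section 3.1, the largest threshold $\rho$ is $5/12+O(1/n)$ over all hierarchy rules, and $5/18+O(1/n)$ over rules that use only acyclic graphs.*

The last sentence follows by averaging the inequality over the rule and using (1)–(3). The inequality is proved in the Appendix. The idea is to ask how far each member's deficit falls, on average, when a random member defects. Some members lose more than the stated fraction, and the proof shows that others must then lose correspondingly less.

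## 4 General Discussion

### 4.1 Implications

The collapse of the stable range in large groups comes from the shallowness of the hierarchy. With the same payoffs and the same measure, two chains of command resist a rare defector in every sufficiently large group when $b/c>3.6$. With feedback, $b/c>2.4$ suffices. Neither constant can be lowered in its class.

Clarity and stability also come apart. The GRC of the star is 1, while that of our two structures tends to $3/4$ and $1/2$. Their thresholds rank in the opposite order. Where costs are high, a structure that elicits fewer contributions can be the one in which contributing survives.

Finally, cycles are often read as a failure of hierarchy, but here they have a use. Feedback reduces the GRC by a third while leaving the damage done by a defector almost unchanged. Cooperators then pay less often, and a defector forgoes as much as before.

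### 4.2 Limitations and future directions

The theorem concerns rare defectors and does not show that cooperators can invade. At a fixed positive frequency of defectors, long plain chains break into short fragments, so finding the best network in that setting is a separate problem. We have also assumed that defectors cannot imitate commanders and that groups do not rewire around them before contributing. Assortative mixing and the exact optimum for each finite $n$ remain open. We do not claim that the asymptotically optimal networks are unique.

## 5 Appendix

### 5.1 Dominator trees

Until Section 5.4, assume that $G$ is *rooted*: some node $o$ reaches the whole node set $V$.

Give each node mass $\varepsilon=1/n$. Write $|A|$ for the mass of a set, $\int_A f=\varepsilon\sum_{v\in A}f(v)$, and $z_+=\max(z,0)$. Reaches and deficits are now measured in mass. All implied constants are absolute.

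Let $Q(u)$ be the set reached by $u$, let $e(u)=1-|Q(u)|$, and let $h=\int e$. In passing from $G$ to $G_v$, let $\delta(v)$ be the decrease in the largest reach and $\ell(u,v)$ the decrease in the deficit of $u$. Thus

$$\ell(u,v)=\delta(v)-(\text{mass that }u\text{ ceases to reach}).\tag{4}$$

With $L=\iint\ell$, we have $\Phi=n^2h$ and $\Phi-\bar\Phi=n^2L$.

A node $v$ *dominates* $w$ if every path from $o$ to $w$ contains $v$. Domination is the ancestor relation of a tree rooted at $o$ (see Lengauer and Tarjan, 1979). The words child, above, below, and lowest refer to this tree. Let $T_v$ be the subtree at $v$.

Any path entering $T_v$ from outside enters at $v$, since otherwise $o$ could reach a node of $T_v$ while avoiding $v$. It follows that $v$ reaches all of $T_v$ by paths within $T_v$.

Put $D_v=T_v\setminus\{v\}$ and $d(v)=|D_v|$. Let $s(v)$ be the largest mass of a subtree at a child of $v$, with $s(v)=0$ at a leaf. Define

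$$\hat\delta(v)=\min\{d(v),\,1-s(v)\}.$$

**Lemma.**

*(a) We have $\ell(u,v)\le\min\{e(u),\delta(v)\}$ and $\delta\le\hat\delta$. If $v\in Q(u)$ and $u\notin D_v$, then $\ell(u,v)\le\delta(v)-d(v)\le0$.*

*(b) For $r>0$, the set $\{\hat\delta\ge r\}$ has mass at most $(1-2r)_++\varepsilon$.*

*(c) The set $\{v\notin Q(u):\delta(v)\ge r\}$ is empty for $r>e(u)$. It has mass at most $e(u)-r+\varepsilon$ for $0<r\le e(u)$.*

*Proof.* (a) The first bound follows from (4) and the nonnegativity of deficits. In $G_v$, the root still reaches $V\setminus D_v$ and each child of $v$ still reaches its subtree, so $\delta\le\hat\delta$. A node outside $D_v$ that reached $v$ loses all of $D_v$.

(b) Call the set $J$. If it has two lowest members, their sets $D_v$ are disjoint from each other and from $J$, so $|J|\le1-2r$. Otherwise $J$ is a chain. If it has at least two members, its top member has a child subtree of mass at least $|J|-\varepsilon+r$. That mass is at most $1-r$.

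(c) If $v\notin Q(u)$, then $u$ keeps its reach, so $\delta(v)\le e(u)$. Call the set $J$ and let $r\le e(u)$.

Suppose some member of $J$ does not dominate $u$, and take a lowest such $v$. Then $D_v$ misses $J$. It also misses $Q(u)$, which $o$ can reach while avoiding $v$. Hence $|J|\le e(u)-r$.

Otherwise $J$ is a chain of dominators of $u$, and we may assume it has at least two members. When the top one defects, the next one still reaches the rest of $J$ and all of $Q(u)$. Hence $1-r\ge|J|-\varepsilon+1-e(u)$. ∎

Put $\Psi(t)=\int\min(t,\hat\delta)$. Integrating (b) over $r$ gives

$$\int\hat\delta\le\tfrac14+\varepsilon,\qquad \Psi(t)\le t(1-t)+\varepsilon t\quad(t\le\tfrac12).\tag{5}$$

Part (b) concerns only the tree. By rescaling, any rooted tree of mass $a$ satisfies $\int\min(d,a-s)\le a^2/4+\varepsilon a$.

Integrating (c), and using (b) as well for the second line, gives for $e=e(u)$

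$$\int_{V\setminus Q(u)}\delta\le\begin{cases}e^2/2+\varepsilon e,& e\le 1/2,\\[2pt] 1/4-(1-e)^2/2+\varepsilon,& e\ge1/2.\end{cases}\tag{6}$$

### 5.2 Rooted acyclic networks

We prove that

$$L\le\tfrac5{18}h+O(\varepsilon).\tag{7}$$

Of any two distinct nodes, at least one fails to reach the other. Thus $h\ge(1-\varepsilon)/2$, and the error in (7) is also $O(\varepsilon h)$. In this subsection, $\lesssim$ allows an additive error $O(\varepsilon)$.

Define

$$\Gamma(A,B)=\int_{u\in A}\int_{v\in B\setminus Q(u)}\big(\delta(v)-\tfrac14\big).$$

By acyclicity and Lemma (a), $\ell(u,v)\le0$ whenever $v\in Q(u)$. So $L\le h/4+\Gamma(V,V)$, and it suffices to show $\Gamma(V,V)\lesssim h/36$.

**Step 1: pieces.** Call a node *high* if its reach exceeds $1/2$, and *low* otherwise. Low nodes reach only low nodes. They split into maximal dominator subtrees, called *pieces*, each of mass at most $1/2$.

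A node outside a piece $X$ reaches all of $X$ or none of it. Moreover, $\int_X\delta\le\int_Xd\le|X|^2/2\le|X|/4$. Hence

$$\Gamma(\{u\},X)\le0\qquad(u\notin X).\tag{8}$$

If two pieces have total mass above $1/2$, no path joins them, since the top of one would then be high.

If $B$ is a union of pieces of masses $z_j$, with total mass $z$, then

$$\Gamma(B,B)\le\sum_j\Big(\frac{zz_j^2}2-\frac{z_j^3}6\Big)-\frac{z^2}8+\varepsilon z.\tag{9}$$

To see this, let $i(v)$ be the mass of the dominators of $v$ within its piece $X$. At most a mass $z-i(v)$ of $B$ fails to reach $v$, and

$$\int_X(z-i(v))\,d(v)=\int_{w\in X}\int_{v\in X:\,w\in D_v}(z-i(v)).$$

List $X$ in order of depth. For its $m$th node $w$, the inner integral is at most $zt-t^2/2$ with $t=(m-1)\varepsilon$. This function increases on $[0,z]$, so the total is at most $z|X|^2/2-|X|^3/6$. Finally, the non-reaching ordered pairs in $B$ have mass at least $(z^2-\varepsilon z)/2$. This proves (9).

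**Step 2: an upper bound for $\Gamma$.** Choose a high node $u_0$ that reaches no other high node. Let $X_1,X_2,\dots$ be the pieces it reaches, with masses $x_i$. The set $V\setminus Q(u_0)$ consists of the other high nodes, forming a set $A$ of mass $a$, and the other pieces, of masses $y_j$. Let $Y$ be the union of these other pieces and $y=|Y|$. Then $a+y<1/2$.

Put $\Delta=\int_A\delta$ and $\xi=(\Delta-a^2/2)_+$. Lemma (c) gives $\Delta\lesssim\int_0^{a+y}\min(a,a+y-r)\,dr=ay+a^2/2$, so $\xi\lesssim ay$.

By (6), $\int_{V\setminus Q(u)}(\delta-\frac14)\le\varepsilon$ for every high $u$. This handles the pairs $(u,v)$ with $u$ high. Applied to $u_0$, it also handles the pairs with $u\in X_i$ and $v\in A\cup Y$, since $X_i$ reaches none of $A\cup Y$. Pairs with $v=u_0$ contribute at most $\varepsilon$. Using (8) and (9) for the remaining pairs, and writing $g(x)=x^3/3-x^2/8$, we get

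$$\Gamma(V,V)\lesssim\sum_ig(x_i)+y\Big(\Delta-\frac a4\Big)+\sum_j\Big(\frac{yy_j^2}2-\frac{y_j^3}6\Big)-\frac{y^2}8.\tag{10}$$

The $j$th term of the last sum is at most $y_jy^2/3$. It is also at most $y_jy/16$ if $y_j\le1/8$.

**Step 3: a lower bound for $h$.** Let $I$ be $\varepsilon^2$ times the number of unordered pairs of low nodes with no path in either direction. Counting non-reaching pairs gives $h\gtrsim\frac12+I$.

The low nodes alone contribute at least $a(1-a)+(1-a)^2/2+I-O(\varepsilon)$ to $h$. List the high nodes as $v_1,v_2,\dots$ by increasing deficit. Then $v_{m+1}$ does not reach $v_m$, so $\delta(v_m)\le e(v_{m+1})$. The high nodes therefore contribute at least $\Delta-\varepsilon$. Together, the two counts give

$$h\gtrsim\tfrac12+I+\xi.\tag{11}$$

**Step 4: comparison.** We have $g(x)\le0$ for $x\le3/8$ and $g'(x)>1/72$ for $x\ge3/8$. Also $g(1/2)=1/96$.

Suppose two masses $x_1,x_2$ exceed $3/8$. Then $a+y<1/4$, so $\Delta\le a/4$ by Lemma (c), and $y^3/3\le y^2/8$. Since $I\ge x_1x_2$,

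$$\Gamma(V,V)-\frac h{36}\lesssim g(x_1)+g(x_2)-\frac{x_1x_2}{36}-\frac1{72}\le0.$$

The last inequality holds because the expression increases in each variable and vanishes at $x_1=x_2=1/2$.

Otherwise, let $y'$ be the total of those $y_j$ that exceed $1/8$. Then

$$\sum_i g(x_i)-\frac I{36}\le\frac1{96}-\frac{y'}{72}.$$

If some $x_i>3/8$, this follows from $I\ge x_iy'$ and monotonicity. If none is, the left side is nonpositive and the right side is positive. Now (10) and (11) yield

$$\Gamma(V,V)-\frac h{36}\lesssim-\frac1{288}-\frac{y^2}8+y\max\Big\{\frac{y^2}3-\frac1{72},\frac y{16}\Big\}+\Big[y\Big(\frac{a^2}2-\frac a4\Big)+\Big(y-\frac1{36}\Big)\xi\Big].$$

The bracket is linear in $\xi$. It is nonpositive at $\xi=0$, and at $\xi=ay$ it is convex in $a\in[0,\frac12-y]$. Up to $O(\varepsilon)$, it is therefore at most $y(\frac12-y)(\frac y2-\frac1{36})_+$.

Substitute this bound. For $y\le1/18$ the right side is negative. For $y\ge1/18$ it is the larger of

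$$-\frac{(1-2y)^2(1+12y)}{288}\qquad\text{and}\qquad-\frac{\frac38+(1-4y)^2(9y+\frac58)}{288}.$$

Both are nonpositive, which proves (7). ∎

### 5.3 Arbitrary rooted networks

We prove a slightly stronger bound, which Section 5.4 will need:

$$L\le\tfrac5{12}h-\tfrac16h\big(\tfrac14-h\big)_++O(\varepsilon h).\tag{12}$$

Every node of $Q(u)$ has deficit at least $e(u)$. Hence $h\ge e(u)(1-e(u))$, and so $(e(u)-\frac12)^2\ge(\frac14-h)_+$. It suffices to show that

$$L\le\int p(e(u))+O(\varepsilon h),\qquad p(e)=e\Big[\tfrac5{12}-\tfrac16\big(e-\tfrac12\big)^2\Big].$$

**Step 1: one component at a time.** Let $Z$ be a strongly connected component of mass $x$. Its nodes share a reach set $Q$ and a deficit $e$. Put $\omega=|e-\frac12|$. For $u\in Z$ define

$$\ell^+(u,v)=\begin{cases}\delta(v),&v\notin Q,\\ \min\{e,d(v)\},&v\in Z\text{ and }u\in D_v,\\0,&\text{otherwise.}\end{cases}$$

If $v\in Q$ dominates $u$, then $v\in Z$. So $\ell\le\ell^+$ by Lemma (a). We compare $L^+(Z)=\int_{u\in Z}\int_v\ell^+$ with the *budget* $xp(e)+O(\varepsilon xe)$. If $e=0$, then $L^+(Z)=0$.

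Call $v$ *heavy* if $d(v)\ge1/2$. Heavy nodes form a chain in the tree. Let $\sigma$ be the mass of heavy nodes in $Z$. The pairs with heavy $v\in Z$ contribute at most $e(\sigma x-\sigma^2/2)$ to $L^+(Z)$.

The other nodes of $Z$ have $d\le\beta=\min(1-e,\frac12)$. Under domination they form a forest whose trees have mass at most $\beta+\varepsilon$. Suppose $u$ has $m$ proper ancestors in this forest. Their values of $d$ are distinct multiples of $\varepsilon$, so they contribute at most $\gamma(m\varepsilon)+\varepsilon e$ to $\int_v\ell^+(u,v)$, where

$$\gamma(t)=\int_{\beta-t}^\beta\min(e,r)\,dr.$$

The function $\gamma$ is increasing and $e$-Lipschitz. In each tree, the $j$th node in order of depth has $m\le j-1$. The mean contribution per node is thus at most the mean of $\gamma$ on $[0,\beta]$, plus $O(\varepsilon e)$. Hence

$$L^+(Z)\le x\int_{V\setminus Q}\delta+e\Big(\sigma x-\frac{\sigma^2}2\Big)+\frac{x-\sigma}\beta\int_0^\beta r\min(e,r)\,dr+O(\varepsilon xe).\tag{13}$$

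If $e\ge1/2$, then $\sigma=0$, because $T_v\subseteq Q$ for $v\in Z$. By (6),

$$\frac{L^+(Z)}x\le\frac14-\frac{(1-e)^2}6+O(\varepsilon e)\le p(e)-\frac\omega4+O(\varepsilon e).\tag{14}$$

If $0<e<1/2$, then $\beta^{-1}\int_0^\beta r\min(e,r)\,dr=e/4-e^3/3$. By (6),

$$L^+(Z)\le xp(e)+eP+O(\varepsilon xe),\tag{15}$$

where

$$P=x\Big(\sigma-\frac\omega6-\frac{\omega^2}6\Big)-\frac{\sigma^2}2-\sigma\Big(\frac16+\frac\omega3-\frac{\omega^2}3\Big).$$

In this case we also have $L^+(Z)\le xe^2/2+ex^2/2+\varepsilon xe$, since domination is antisymmetric. That bound is within budget if $x\le\frac13+\omega-\frac{\omega^2}3$.

**Step 2: at most one exception.** Call $Z$ *exceptional* if

$$0<e<\tfrac12,\qquad P>0,\qquad x>\tfrac13+\omega-\tfrac{\omega^2}3.$$

All other components are within budget. An exceptional component has $\sigma>0$, $x>1/3$, and $|Q\setminus Z|<1/4$. If there were two, both would contain heavy nodes, so one would reach the other. This contradicts the last two inequalities.

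We may therefore assume that exactly one component $Z$ is exceptional. Let $T$ be the subtree at its highest heavy node. Then $T\subseteq Q$ and $|T|\ge\frac12+\sigma$, so $\eta=\omega-\sigma\ge0$.

Since $P>0$, the coefficient of $x$ in $P$ is positive. Replacing $x$ by $|Q|=\frac12+\omega$ gives

$$P\le\frac\omega4-\frac{\omega^2(1-2\omega)}{12}-\frac{\eta(1-\omega+\omega^2)}3-\frac{\eta^2}2\le\frac\sigma4-\frac{\eta^2}2.$$

Split $V\setminus Q$ into the set $U$ of nodes that reach $Z$ and the set $Y$ of those that do not. Let their masses be $a$ and $y$, so that $a+y=e$. The excess in (15) then satisfies

$$eP\le\frac{y\sigma}4+\frac a4(\sigma-2\eta^2).\tag{16}$$

Errors $O(\varepsilon e)$ are allowed from here on, since $h\ge xe>e/3$.

**Step 3: three savings.** We now identify three separate places where Step 1 overestimates $L$.

*(i) Nodes of $Y$.* They reach neither $T$ nor $U$, so their deficits are at least $\frac12+\sigma+a$. By (14), their components fall short of budget by at least $y(\sigma+a)/4$ in total.

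*(ii) Pairs with $u\in U$ and heavy $v\in Z$.* Here $\ell^+=0$. If $v$ is the $j$th heavy node of $Z$ from the bottom, with $j\ge2$, then $d(v)\ge s(v)\ge\frac12+(j-1)\varepsilon$. Lemma (a) gives $\ell(u,v)\le-2(j-1)\varepsilon$. These pairs save at least $a\sigma^2-O(\varepsilon e)$.

*(iii) Defectors in $U$.* For $v\in U$, let $N_v$ be the set of nodes of $U$ that cannot reach $Z$ in $G_v$. Put $N=\int_U|N_v|$. A node $u\in N_v$ loses all of $T$, while $\delta(v)\le e$. Hence $\ell(u,v)\le-(\omega+\sigma)$. As $\ell^+\ge0$, these pairs save at least $(\omega+\sigma)N$.

If $N$ is small, we can instead improve the estimate (6) used for $Z$. We claim that

$$\int_{V\setminus Q}\delta\le\frac{e^2}2-\frac{a^2}4+N+\varepsilon e.\tag{17}$$

A node $v\in Y$ reaches no node of $U$, and $o$ reaches all of $Q$ while avoiding $v$. So $D_v\subseteq Y$, and $\int_Y\delta\le\int_Yd\le y^2/2$.

The set $U$ contains all dominators of its members, so it forms a rooted tree of mass $a$. For $v\in U$, let $B_v$ be the largest of the sets $U\setminus D_v$ and $U\cap T_w$, where $w$ ranges over the children of $v$. The rescaled form of (5) gives $\int_U(a-|B_v|)\le a^2/4+\varepsilon a$.

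In $G_v$, the top node of $B_v$ reaches all of $B_v$. If it also reaches $Z$, then it reaches $Q$, and $\delta(v)\le e-|B_v|$. If it does not, then $B_v\subseteq N_v$, and we still have $\delta(v)\le e$. In both cases,

$$\delta(v)\le y+(a-|B_v|)+|N_v|.$$

Summing over $U$ and adding the bound for $Y$ proves (17).

The first term of (13) is thus improved by $x(a^2/4-N)_+$. With $\theta=\min(x,\omega+\sigma)$, the total saving in (iii) is at least $\theta a^2/4$.

**Step 4: the savings suffice.** Since $\theta\le1$, the savings total at least

$$\frac{y\sigma}4+\frac a4\big(y+4\sigma^2+\theta a\big)\ge\frac{y\sigma}4+\frac a4\big(4\sigma^2+\theta e\big),$$

up to $O(\varepsilon e)$. By (16), it remains to check that $4\sigma^2+\theta e\ge\sigma-2\eta^2$.

This is clear if $\sigma\ge1/4$. Otherwise $x>\frac14+\omega>\sigma+\omega$, so $\theta=\omega+\sigma$. Then

$$4\sigma^2+(\omega+\sigma)\big(\tfrac12-\omega\big)-\sigma+2\eta^2=(\sigma-\eta)^2+\sigma^2+\eta\big(\tfrac12-\sigma\big)\ge0.$$

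This proves (12). ∎

### 5.4 Networks without a root

Let $o$ have largest reach $M<n$, and let $S$ be the set it reaches. Write $\lambda=5/18$ in the acyclic case and $\lambda=5/12$ in general.

A defector outside $S$ leaves $M$ unchanged and lowers no deficit. Hence $\Phi-\bar\Phi\le(M/n)\Phi$, and we may assume $M>\lambda n$.

Now give each node mass $\varepsilon=1/M=O(1/n)$. Then $S$ has mass 1, and its complement has mass $\mu<1/\lambda-1$. Let $h$, $L$, and $\Psi$ refer to the rooted graph induced on $S$.

No edge leaves $S$, and the largest reach falls no more in $G$ than in this subgraph. For $u\notin S$, let $e(u)=1-|Q(u)|$. A defector $v\in S$ lowers this deficit by at most $\min\{e(u),\hat\delta(v)\}$. The theorem therefore follows from

$$L+\int_{u\notin S}\Psi(e(u))\le\big(\lambda(1+\mu)+O(\varepsilon)\big)\Big(h+\int_{u\notin S}e(u)\Big).\tag{18}$$

**The acyclic case.** By (5), for every $t\ge0$,

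$$\Psi(t)-\tfrac5{18}t\le\big(\tfrac{13}{36}\big)^2+\varepsilon<\tfrac5{36}+\varepsilon\le\tfrac5{18}h+O(\varepsilon).$$

Integrating over $u\notin S$ and adding (7) gives (18).

**The general case.** By (12), for a suitable absolute constant $K_0$,

$$\Lambda:=\tfrac5{12}h+K_0\varepsilon h-L\ \ge\ \tfrac16h\big(\tfrac14-h\big)_+.$$

Fix $u\notin S$ and put $t=e(u)$. It suffices to prove

$$\Psi(t)-\tfrac5{12}(1+\mu)t\le\tfrac5{12}h+\frac\Lambda\mu+O(\varepsilon t),\tag{19}$$

because integrating (19) over $u\notin S$ gives (18).

Let $z=|Q(u)\cap S|$ and $\Theta=t(1-t)$. Then $1-t-\mu\le z\le1-t$. No edge leaves $Q(u)\cap S$, so $h\ge z(1-z)$.

*Case 1: $t\ge1/2$.* Here $h\ge zt\ge t(1-t-\mu)$. Thus $\frac5{12}[(1+\mu)t+h]\ge\frac5{12}t(2-t)\ge\frac5{16}$, whereas $\Psi(t)\le\frac14+\varepsilon$.

*Case 2: $t<1/2$ and $z\ge t$.* Here $h\ge\Theta$. By (5), it suffices to show

$$\Theta-\tfrac5{12}(1+\mu)t\le\tfrac5{12}h+\frac{h(\frac14-h)_+}{6\mu}.$$

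The left side is at most $(7/24)^2<5/48$, which settles $h\ge1/4$. The right side is concave on $[\Theta,\frac14]$, so only $h=\Theta$ remains. The arithmetic–geometric mean inequality and $1-t\ge\frac12$ give

$$\frac{5\mu t}{12}+\frac{\Theta(\frac12-t)^2}{6\mu}\ge\frac{\sqrt5}6\,t\Big(\frac12-t\Big)\ge t\Big(\frac16-\frac{7t}{12}\Big)=\frac{7\Theta-5t}{12},$$

as required.

*Case 3: $z<t<1/2$.* Here $1+\mu>2(1-t)$, so the left side of (19) is at most $\Psi(t)-\frac56\Theta$.

Within the graph on $S$, let $h_v$ be the integral of the deficits after $v$ defects, and let $\bar h=\int h_v=h-L$. Then $\bar h\le\frac7{12}h+\Lambda$. Since $\mu<7/5$, we get $\frac57\bar h\le\frac5{12}h+\Lambda/\mu$. It thus suffices to prove

$$\Psi(t)-\tfrac56\Theta\le\tfrac23\bar h+O(\varepsilon t).\tag{20}$$

Define $\check\delta=\min(s,1-d)\le\hat\delta$ and $\psi=\int\min(t,\check\delta)$. We compare each side of (20) with $\psi$.

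*The left side.* For $0<r\le t$, let $J=\{\hat\delta\ge r\}$ and $J'=\{\check\delta\ge r\}$. Let $\nu$ be the number of lowest members of $J$. Then $|J|+\nu\varepsilon\le1-2r+2\varepsilon$. For $\nu\le1$ this follows from Lemma (b). For $\nu\ge2$ it holds because the sets $D_v$ of the lowest members are disjoint, miss $J$, and each have mass at least $\max(r,\varepsilon)$.

A member of $J$ with $s<r$ is lowest. At most one member of $J$ has $d>1-r$, since two such nodes would be nested and the upper one would have $1-s<r$. Hence $|J\setminus J'|\le(\nu+1)\varepsilon$, and

$$2|J|-|J'|\le1-2r+3\varepsilon.$$

Integrating over $r$ gives $2\Psi(t)-\psi\le\Theta+3\varepsilon t$. Together with (5), this bounds the left side of (20), up to $O(\varepsilon t)$, by

$$\min\Big\{\frac\psi2-\frac\Theta3,\ \frac\Theta6\Big\}\le\frac{\psi^2}{6\Theta}\le\frac{\psi^2}{3t}.\tag{21}$$

The first inequality is clear for $\psi\ge\Theta$. For $\psi\le\Theta$ it follows from $(\Theta-\psi)(2\Theta-\psi)\ge0$.

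*The right side.* We claim that

$$h_v\ge\check\delta(v)\big(1-2\hat\delta(v)\big)_+.$$

We may assume that $v$ is not a leaf and that $\hat\delta(v)<1/2$. Write $s=s(v)$ and $d=d(v)$, and let $w$ be a child of $v$ with $|T_w|=s$. All reaches below are taken after $v$ defects, when no path enters $D_v$.

If $\hat\delta(v)=1-s$, the nodes outside $D_v$ have reach at most $1-d\le1-s$, while $w$ has reach at least $s$. Hence $h_v\ge(1-d)(2s-1)$.

If $\hat\delta(v)=d$, let $F$ be the set of nodes outside $D_v$ that $w$ reaches. Nodes of $F$ reach only nodes of $F$, so comparison with $w$ shows that their deficits are at least $s$. Nodes of $T_w$ reach only nodes of $D_v\cup F$, so comparison with $o$ shows that their deficits are at least $1-2d-|F|$. Hence

$$h_v\ge|F|s+s(1-2d-|F|)=s(1-2d).$$

This proves the claim.

By Lemma (b), the set $\{1-2\hat\delta\le r\}$ has mass at most $r+\varepsilon$ for $0\le r<1$. Since $\psi\le t$,

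$$\bar h\ge\int\min(t,\check\delta)\,(1-2\hat\delta)_+\ge\int_0^1\big(\psi-t(r+\varepsilon)\big)_+\,dr\ge\frac{\psi^2}{2t}-\varepsilon t.$$

With (21), this proves (20) and completes the proof of the theorem. ∎
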